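# A Diagram Expansion for Multi-Epoch SGD on Landscapes with Transversal Kinks

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the diagram expansion of stochastic gradient descent (SGD) from analytic losses to piecewise smooth losses with discontinuous gradients, such as those of ReLU networks. We assume that inputs have a smooth positive density on a compact manifold, that each datapoint is used boundedly often, and that the kinks a datapoint meets along the noiseless trajectory are uniformly transversal. For learning rate η, batch size B and bounded ηT, the diagrams with at most k ties then give the expectation of any bounded, locally smooth observable with error O((η/B)^{k+1}). The exponent is sharp. We exhibit a drift that per-sample derivatives miss, and we show that without transversality the expansion can fail through half-integer powers.

## 1. Introduction

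What does gradient noise do to learning when the gradient jumps? *A Space-Time Approach to Analyzing Stochastic Gradient Descent* (Anonymous; henceforth "the source") writes SGD's expected test loss as a sum of diagrams. Its Theorem 1 fixes the number T of steps and takes η small. Each diagram averages a product of derivatives of per-sample losses, which are assumed analytic. This excludes ReLU activations, hinge losses and quantile losses.

We replace analyticity by a geometric condition on the kinks. We also let T grow like 1/η and bound the remainder at every order. To our knowledge, this is the first all-orders expansion for SGD that allows both discontinuous gradients and reused data.

### 1.1. Overview of the result

The rule for evaluating a diagram needs one change. We give each visit to a datapoint its own copy of the weight, average over the datapoint, and only then differentiate.

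**Theorem** (Theorem 1, Informal). *Consider a piecewise smooth landscape whose inputs have a smooth positive density on a compact manifold. Suppose that ηT, the noiseless trajectory and the number of visits per datapoint are bounded. Suppose that the kinks at each datapoint's visits are uniformly transversal in input space. Then, for bounded and locally smooth observables, the diagrams with at most k ties give SGD's expected final value up to O((η/B)^{k+1}).*

**Example 1** (Circular Median). Let $x$ lie on $\mathbb R/2\pi\mathbb Z$, and let the loss be the distance from $\theta$ to $x$. Its gradient is $\operatorname{sign}\sin(\theta-x)$. Give $x$ a smooth, positive, even density that equals $\rho_0$ on $[-1,1]$ and $\rho_\pi<\rho_0$ on $[\pi-1,\pi+1]$. Put $H=2(\rho_0-\rho_\pi)$ and $H_+=2(\rho_0+\rho_\pi)$.

Start at $\theta_0\in(0,1)$ and run two epochs over $N$ points in the same order, with $B=1$ and $\eta N=\tau_0$ fixed. SGD's expected final weight exceeds the noiseless one by

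$$\eta\,e^{-2H\tau_0}\Big(H_+\frac{e^{H\tau_0}-1}{H}-H^2\theta_0\tau_0\Big)+O(\eta^2).$$

The bracket is positive. Per-sample second derivatives vanish almost everywhere, so diagrams evaluated sample by sample miss this drift.

### 1.2. Why reuse is the difficulty

With fresh samples, each update averages over a datapoint that is independent of the weight, and this smooths the kinks. With reuse, the weight already depends on that datapoint. It does so discontinuously, since one kick can push other datapoints across their own kinks.

We handle this by changing variables in the whole train set so that the kinks stay fixed. The price is a Jacobian that couples all datapoints, and most of the proof consists of bounding its derivatives.

Transversality is a real restriction. For a fixed landscape with kinks and small η, it requires repeated visits to occur at well-separated weights. It therefore excludes multi-epoch runs that sit at a minimum, and unrestricted reshuffling at small η. Section 4.3 shows that the condition cannot be dropped.

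## 2. Background and Notation

### 2.1. Loss landscape

Weights lie in $\mathbb R^d$. A datapoint is $z=(x,y)$, where $y$ is drawn from any probability space. Given $y$, the input $x$ has density $\rho(x,y)$ on a compact Riemannian manifold $X$ without boundary, such as a sphere or a point.

We call a measurable function of $(\theta,z)$ *smooth* if it is $C^\infty$ in $(\theta,x)$, and it and each derivative are bounded uniformly in $z$ for bounded $\theta$. We assume that $\log\rho$ is smooth.

There are finitely many *patterns* $\sigma$. Each has a smooth field $g^\sigma$ and finitely many smooth *gates* $h_j^\sigma$. Write $h^\sigma=\min_jh^\sigma_j$. At every $(\theta,z)$ we require that:

- some pattern has $h^\sigma\ge0$;
- if $h^\sigma>0$, then $h^{\sigma'}<0$ for all $\sigma'\ne\sigma$.

The update field is $g=g^\sigma$, for a measurable choice of $\sigma$ with $h^\sigma\geq0$. We call such functions *piecewise smooth*.

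In a ReLU network, $\sigma$ is the activation pattern. The gates are the signed pre-activations and $g^\sigma$ is the loss gradient, both computed with $\sigma$ frozen. We never need $g$ to be a gradient, so it may absorb a constant preconditioner. Gates and fields may also depend on time, provided their number and bounds are uniform. We suppress this dependence.

### 2.2. SGD terminology

Draw $z_0,\dots,z_{N-1}$ independently, and fix batches $\mathcal B_t$ of $B$ distinct indices. With $\varepsilon=\eta/B$ and $G=\mathbb E g$, SGD and its noiseless version are

$$\theta_{t+1}=\theta_t-\varepsilon\sum_{n\in\mathcal B_t}g(\theta_t,z_n),\qquad \bar\theta_{t+1}=\bar\theta_t-\eta G(\bar\theta_t),\qquad\bar\theta_0=\theta_0.$$

The noise is $\xi=g-G$. Following the source, we call a pair $c=(n,t)$ with $n\in\mathcal B_t$ a *cell* of spacetime. The cells with a given $n$ form a *row*, whose set of visit times is $\mathcal T_n$. There are $\eta T/\varepsilon$ cells.

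### 2.3. Transversality

**Definition 1** (Transversal Times). A set $\mathcal T$ of times is *$\kappa$-transversal* if the following holds for all patterns $(\sigma_t)_{t\in\mathcal T}$ and all $z$ with $h^{\sigma_t}(\bar\theta_t,z)\ge-\kappa$ for every $t\in\mathcal T$. The vectors $\nabla_xh_j^{\sigma_t}(\bar\theta_t,z)$, indexed by the pairs $(t,j)$ with $h_j^{\sigma_t}(\bar\theta_t,z)\le\kappa$, have Gram matrix at least $\kappa^2I$.

The condition concerns only the noiseless run. It passes to subsets of $\mathcal T$, and it is vacuous when there are no gates.

### 2.4. Diagrams and their values

At a kink, $\nabla\xi\otimes\xi$ multiplies a delta function by a step and has no meaning. We therefore merge all noise nodes that share a cell.

**Definition 2** (Occupancies and Correlators). An *occupancy* $p$ assigns an integer $p_c\ge0$ to each cell. It is *admissible* if no row has total exactly 1. Put $|p|=\sum_cp_c$ and

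$$\operatorname{ties}(p)=|p|-\#\{\text{occupied rows}\}.$$

The *correlator* of row $n$ is

$$M_{n,p}(v)=\mathbb E\bigotimes_{t\in\mathcal T_n}\xi(\bar\theta_t+v_t,z)^{\otimes p_{n,t}},\qquad v=(v_t)_{t\in\mathcal T_n}.$$

**Definition 3** (Evaluating an Occupancy). Give each occupied cell a placeholder tensor field $\Xi_c$ of rank $p_c$, and put $\Xi_c=1$ at other cells. Define

$$(L_tF)(\theta)=(\nabla^{q}F)\big(\theta-\eta G(\theta)\big)\Big[\bigotimes_{n\in\mathcal B_t}\Xi_{n,t}(\theta)\Big],\qquad q=\sum_{n\in\mathcal B_t}p_{n,t}.$$

We obtain $\operatorname{value}(p)$ in three steps.

1. Expand $(L_0\cdots L_{T-1}f)(\theta_0)$ by the chain and product rules. Each term contains one derivative $\nabla^{q_c}\Xi_c(\bar\theta_t)$ for each occupied cell.
2. In each row, replace the tensor product of these derivatives by $\big(\prod_t\nabla_{v_t}^{q_{n,t}}\big)M_{n,p}(0)$.
3. Multiply by $(-\varepsilon)^{|p|}/\prod_cp_c!$.

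Each term is an embedded diagram. Cell $c$ holds a vertex with $q_c$ incoming and $p_c$ outgoing edges, and vertices in the same row are tied. Edges follow the noiseless run, so they are re-summed as in the source's Theorem 2. When $\xi$ is smooth, the product rule splits the merged vertices back into the nodes of trees.

## 3. Diagram Calculus for Kinked Landscapes

### 3.1. Recipe for the expected test loss

Appendix A proves our main result.

**Theorem 1** (Diagrams Survive Transversal Kinks). *Fix a landscape as in Section 2.1 and constants $\tau,E,\kappa>0$. Consider any run in which*

- *$\eta T\le\tau$ and $|\bar\theta_t|\le\tau$ for all $t\le T$;*
- *each $\mathcal T_n$ is $\kappa$-transversal and has at most $E$ elements.*

*Let $f$ be bounded and measurable, and $C^\infty$ with bounded derivatives on a ball of fixed radius about $\bar\theta_T$. Then all derivatives in Definition 3 exist. For every $k\ge0$, with sums over admissible occupancies,*

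$$\Big|\mathbb Ef(\theta_T)-\sum_{\operatorname{ties}(p)\le k}\operatorname{value}(p)\Big|\le C_k\Big(\frac\eta B\Big)^{k+1},\qquad\sum_{\operatorname{ties}(p)=k}|\operatorname{value}(p)|\le C_k\Big(\frac\eta B\Big)^{k}.$$

*The constant $C_k$ depends only on $k,\tau,E,\kappa$, the landscape's bounds and dimensions, and the radius and bounds for $f$. It does not otherwise depend on $\eta,B,N,T$ or the batches. The exponent $k+1$ cannot be improved.*

If $\{T\}$ is also $\kappa$-transversal, the mean of a piecewise smooth loss with the same gates is smooth near $\bar\theta_T$ (Appendix A.1). We may then take $f$ to be the test loss, provided it is bounded on the weights that SGD can reach. Otherwise the theorem applies to a truncation of the test loss.

With no gates and fixed $T$ and $B$, expanding the values in η recovers the source's Theorem 1 as an asymptotic series. Here we assume uniformly bounded derivatives, where the source assumes analyticity and moments. Both settings include tanh networks on bounded data.

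### 3.2. Checking transversality

**Proposition 1** (Two Criteria).

*(i) Suppose $X$ is the unit sphere of $\mathbb R^q$ and the gates are $\pm a_j(\theta)\cdot x$, as for one ReLU layer followed by smooth layers. Suppose each subfamily of at most $q$ of the vectors $(a_j(\bar\theta_t))_{j,\,t\in\mathcal T}$ has least singular value at least $\kappa_0$. Then $\mathcal T$ is $\kappa_0/(2\sqrt q)$-transversal.*

*(ii) Take a ReLU network of any depth and width, with finitely many labels and a loss that is smooth in the output. Fix $\theta_0,\eta,T$. At time $t$, add a constant vector $o_t$ to its pre-activations. For Lebesgue-almost every $(o_0,\dots,o_T)$, the set $\{0,\dots,T\}$ is $\kappa$-transversal for some $\kappa>0$.*

In case (ii), $\kappa$ does not depend on the batches. So after an arbitrarily small generic perturbation of this kind, Theorem 1 gives an expansion to all orders in $1/B$, at fixed η and $T$ and for every schedule.

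## 4. Insights from the Formalism

### 4.1. Reused data feel the kinks

Let $\Gamma^{\mu\nu}(\theta,\theta')=\mathbb E[\xi^\mu(\theta,z)\xi^\nu(\theta',z)]$, and let $\nabla'$ act on the second argument. Let $K_{t,s}$ be the Jacobian of the noiseless run from time $s$ to time $t$. Let $f_t(\theta)$ be the final value of $f$ on the noiseless run started from $\theta$ at time $t$. We sum repeated Greek indices.

**Corollary 1** (The One-Tie Correction). *Under Theorem 1's hypotheses,*

$$\begin{aligned}\mathbb Ef(\theta_T)={}&f(\bar\theta_T)+\frac{\varepsilon^2}2\sum_{(n,t)}\Gamma^{\mu\nu}(\bar\theta_t,\bar\theta_t)\nabla_\mu\nabla_\nu f_{t+1}\\&+\varepsilon^2\sum_n\sum_{\substack{s,t\in\mathcal T_n\\ s<t}}\Big[(K_{t+1,s+1})^\alpha_\mu\,\Gamma^{\mu\nu}\,\nabla_\alpha\nabla_\nu f_{t+1}+(K_{t,s+1})^\alpha_\mu\,\nabla'_\alpha\Gamma^{\mu\nu}\,\nabla_\nu f_{t+1}\Big]+O(\varepsilon^2).\end{aligned}$$

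*In the second line, $\Gamma$ and $\nabla'\Gamma$ are evaluated at $(\bar\theta_s,\bar\theta_t)$. Derivatives of $f_{t+1}$ are evaluated at $\bar\theta_{t+1}$.*

The factor $\nabla'\Gamma$ includes the flux of datapoints across a kink, weighted by the kicks that those datapoints gave earlier. It produces the drift of Example 1.

### 4.2. The generalization gap expands too

**Corollary 2** (Gap on Transversal Rows). *Assume Theorem 1's hypotheses on the run. Let the loss $l_z$ be piecewise smooth with the same gates, and uniformly bounded on reachable weights. Let $\mathcal R$ be a set of rows such that $B$ divides $|\mathcal R|$, $\varepsilon|\mathcal R|$ lies between two positive constants, and $\mathcal T_n\cup\{T\}$ is $\kappa$-transversal for each $n\in\mathcal R$.*

*Then the expected difference between the test loss and the mean train loss on $\mathcal R$ has a diagram expansion with error $O(\varepsilon^{k+1})$, for every $k$. If moreover $g^\sigma=\nabla l^\sigma$ and $l_z$ is locally Lipschitz uniformly in $z$, this difference is*

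$$\frac{\varepsilon}{|\mathcal R|}\sum_{n\in\mathcal R}\sum_{s\in\mathcal T_n}\operatorname{tr}\big(K_{T,s+1}\Gamma(\bar\theta_s,\bar\theta_T)\big)+O(\varepsilon^2).$$

In Proposition 1(ii), every row meets the transversality condition. At small η with fixed kinks, $\mathcal R$ must omit the recently visited rows.

### 4.3. Coinciding kinks give half-integer powers

**Proposition 2** (Transversality Cannot Be Dropped). *On the landscape of Example 1, take two full-batch steps from the minimum $\theta_0=0$, with fixed $0<\eta\le1/2$. The test loss $l$ satisfies*

$$\mathbb El(\theta_2)=l(0)+\frac{H\eta^2(2-\eta H)^2}{2N}-\sqrt{\frac2\pi}\,\frac{HH_+\eta^3(3-2\eta H)}{N^{3/2}}+o(N^{-3/2}).$$

The last coefficient is nonzero because $0<H<1$. For this schedule, Theorem 1's sums would be polynomials in $1/N$. Every hypothesis holds except transversality between the two visits.

## 5. Related Work

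Spacetimes, ties and re-summation come from the source. Tenka (2020) pursues the same perturbative program.

Weak error expansions go back to Talay & Tubaro (1990). For SGD, Li, Tai & E (2019) give finite-time diffusion approximations. Feng et al. (2019) and Li & Wang (2022) reach second order uniformly in time under convexity assumptions. Dieuleveut et al. (2020) and Li, Lou, Richter & Wu (2026) expand the stationary bias. These works draw an independent sample at each step, and several allow unbounded ηT, which we do not. With fresh samples, the classical argument needs little beyond smooth gradient moments, so the substance of Theorem 1 lies in reuse.

Smith et al. (2021) and Emmanouilidis et al. (2026) compute low-order effects of shuffling a fixed train set with smooth losses. Fan & Wang (2026) find a high-dimensional limit of multi-pass SGD.

For non-smooth problems, Bianchi et al. (2020) prove small-step convergence results. Zhang et al. (2024) and Zhang & Xie (2026) find a bias of order $\sqrt\eta$ when the mean update is not differentiable. Proposition 2 has a different cause, since there the mean update is linear. Li, Zhou & Yan (2026) study how activation switches affect the sensitivity of gradient descent on fixed data.

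Fractional powers are familiar for sample quantiles (Bahadur, 1966). Phillips (1991) treats such estimators formally with generalized functions, and Franguridi et al. (2020) show that this shortcut can miss bias terms. A rule such as Definition 3 therefore needs proof.

Our proof borrows several ideas. Lemma 1 is an elementary quantitative case of Thom's (1969) isotopy lemma. Loubet et al. (2019) reparameterize integrals to hold discontinuities fixed. Our Key Lemma is a finite-dimensional anticipating change of variables in the spirit of Ramer (1974). The grid argument of Lemma 2 follows Bahadur, and the notation $\prec$ follows Erdős et al. (2013).

## 6. Conclusion

**Do Diagrams Need Smooth Losses?** Not in the setting of Theorem 1. If the kinks at each datapoint's visits are transversal, we may average first and differentiate afterward, at every order and for bounded ηT.

**What Do Kinks Change?** Transversal kinks add boundary terms at integer orders. Coinciding kinks can change the orders themselves.

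### 6.1. Questions

**Question 1.** *At a minimum of a kinked landscape, does multi-epoch SGD have a full expansion in powers of $\sqrt\varepsilon$?*

**Question 2.** *How many orders survive if transversality fails only at isolated times, or only for a few rows, as under random reshuffling?*

## References

Anonymous. A space-time approach to analyzing stochastic gradient descent. ICML submission.

Bahadur, R. A note on quantiles in large samples. *Ann. Math. Statist.*, 1966.

Bianchi, P., Hachem, W., and Schechtman, S. Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. arXiv:2005.08513, 2020.

Dieuleveut, A., Durmus, A., and Bach, F. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.

Emmanouilidis, K., Vlatakis-Gkaragkounis, E.-V., and Vidal, R. Shuffling the data, stretching the step-size. arXiv:2604.10373, 2026.

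Erdős, L., Knowles, A., and Yau, H.-T. Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré*, 2013.

Fan, Z. and Wang, L. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093, 2026.

Feng, Y., Gao, T., Li, L., Liu, J.-G., and Lu, Y. Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. arXiv:1902.00635, 2019.

Franguridi, G., Gafarov, B., and Wüthrich, K. Bias correction for quantile regression estimators. arXiv:2011.03073, 2020.

Li, J., Lou, Z., Richter, S., and Wu, W. B. Stochastic gradient descent: A nonlinear time series perspective. arXiv:2610.20894, 2026.

Li, L. and Wang, Y. On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922, 2022.

Li, Q., Tai, C., and E, W. Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR*, 2019.

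Li, X., Zhou, R., and Yan, X. Branch geometry and finite-radius sensitivity of hard-ReLU training. arXiv:2608.30960, 2026.

Loubet, G., Holzschuch, N., and Jakob, W. Reparameterizing discontinuous integrands for differentiable rendering. *ACM Trans. Graph.*, 2019.

Phillips, P. A shortcut to LAD estimator asymptotics. *Econometric Theory*, 1991.

Ramer, R. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 1974.

Smith, S., Dherin, B., Barrett, D., and De, S. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.

Talay, D. and Tubaro, L. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*, 1990.

Tenka, S. A perturbative analysis of stochastic descent. MIT S.M. thesis, 2020.

Thom, R. Ensembles et morphismes stratifiés. *Bull. Amer. Math. Soc.*, 1969.

Zhang, Y., Huo, D., Chen, Y., and Xie, Q. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.

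Zhang, Y. and Xie, Q. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.

## Organization of Appendices

Appendix A proves Theorem 1. It splits the noise into a smooth bulk and a thin layer around the kinks, then Taylor expands in the amplitude of each. Appendix B proves the other claims. Constants $C$ may change between lines and may depend on the order of differentiation.

## A. Proof of Theorem 1

### A.1. Straightening the kinks of one row

Let $C_1\ge1$ be a Lipschitz constant in $\theta$ for the gates on $|\theta|\le\tau+1$. Put

$$Z_t(v,\alpha)=\{z:|h^\sigma(\bar\theta_t+v,z)|\le\alpha\text{ for some }\sigma\}.$$

For small $v$ and $\alpha$, a datapoint outside $Z_t(v,C_1\alpha)$ has the same unique pattern at all weights within $\alpha$ of $\bar\theta_t+v$.

If $\{t\}$ is transversal and $v,\alpha$ are small, each point of $Z_t(v,\alpha)$ has a gate of size at most $\alpha$ whose $x$-gradient has length at least $\kappa/2$. Second derivatives are bounded, so integrating along one coordinate in boundedly many charts gives

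$$\mathbb P(Z_t(v,\alpha)\mid y)\le C\alpha.\tag{1}$$

After enlarging $C$, this holds for all $\alpha>0$.

Fix a $\kappa$-transversal set $\mathcal T$ of at most $E$ times. For $\sigma=(\sigma_t)$ and $v=(v_t)$, define the *chamber*

$$\Omega^\sigma(v)=\{z:h^{\sigma_t}(\bar\theta_t+v_t,z)\ge0\text{ for all }t\in\mathcal T\}.$$

By its *interior* we mean the set where all these inequalities are strict. By (1), the interiors partition data space up to a null set.

**Lemma 1** (Straightening). *For each small $\gamma>0$ and $\max_t|v_t|\le\gamma/C_1$, there are diffeomorphisms $\Phi^\sigma(\cdot\,;v)$ of $X$, one for each $y$. They are jointly smooth, equal the identity at $v=0$, and have these properties.*

*(i) $\Phi^\sigma$ maps $\Omega^\sigma(0)$ onto $\Omega^\sigma(v)$. For $w\in\Omega^\sigma(0)$ and all $(t,j)$,*
$$\min\{\gamma,h_j^{\sigma_t}(\bar\theta_t+v_t,\Phi^\sigma(w;v))\}=\min\{\gamma,h_j^{\sigma_t}(\bar\theta_t,w)\}.$$

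*(ii) $\Phi^\sigma$ is the identity outside $U=\bigcup_{t\in\mathcal T}Z_t(0,3\gamma)$, and hence preserves $U$.*

*(iii) $|\partial_v\Phi^\sigma|$ is bounded independently of $\gamma$.*

*Proof.* For $i=(t,j)$ and $r\in[0,1]$, put $a_i(r,z)=h_j^{\sigma_t}(\bar\theta_t+rv_t,z)$. Take a bump $\omega_0$ at scale $\gamma$ that equals 1 on $[-\gamma,\gamma]$ and vanishes outside $[-2\gamma,2\gamma]$. Let $\omega_+=(1-\omega_0)1_{[0,\infty)}$. For a set $J$ of indices, define

$$\psi_J=\prod_{i\in J}\omega_0(a_i)\prod_{i\notin J}\omega_+(a_i).$$

On the support of $\psi_J$, the Gram matrix $Q$ of $(\nabla_xa_i)_{i\in J}$ is at least $\kappa^2I/2$ when $\gamma$ is small. So the field

$$V=-\sum_J\psi_J\sum_{i,i'\in J}\nabla_xa_i\,(Q^{-1})_{ii'}\,\partial_ra_{i'}$$

is smooth. Let $\Phi^\sigma$ be its flow from $r=0$ to $r=1$.

Suppose all $a_i\ge-\gamma$. Then $\sum_J\psi_J=1$. If also $|a_i|\le\gamma$ for some $i$, only sets containing $i$ contribute, so $(\partial_r+V)a_i=0$. Thus a flow line that starts in the chamber conserves every $\min(\gamma,a_i)$, in either time direction. This proves (i).

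The field vanishes outside $U$, which proves (ii). Its first derivatives in $x$ and $v$ are at most $C(1+|v|/\gamma)\le C$. Grönwall's inequality gives (iii). ∎

Write $\Phi$ for $\Phi^\sigma$, where $\sigma$ is the pattern of $w$ at $v=0$. Define $R$ by $e^{R(w;v)}=\rho(\Phi)|\det\partial_x\Phi|/\rho(w)$. For bounded $F$,

$$\mathbb EF(z)=\mathbb E\big[F(\Phi(w;v))\,e^{R(w;v)}\big].\tag{2}$$

On the right, patterns do not depend on $v$. Hence $G$, the correlators and the mean of any piecewise smooth function have bounded derivatives of every order, in a fixed neighborhood of the relevant noiseless weights. Taking $F=1$ shows that the bounded *scores* $r_{n,t}(w)=\nabla_{v_t}R_n(w;0)$ of row $n$ have mean zero.

### A.2. Power counting

An inadmissible occupancy has value zero, because one of its correlators vanishes identically.

For any $p$, at most $|p|$ of the operators $L_t$ contain noise. The others compose into noiseless runs, whose derivatives along $\bar\theta$ are bounded by Grönwall's inequality since $\eta T\le\tau$. Thus $|\operatorname{value}(p)|\le C_{|p|}\varepsilon^{|p|}$.

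An admissible $p$ with $k$ ties occupies $j\le k$ rows and has $|p|=k+j$. There are at most $C\varepsilon^{-j}$ such occupancies. Therefore

$$\sum_{\operatorname{ties}(p)=k}|\operatorname{value}(p)|\le C_k\varepsilon^k.\tag{3}$$

This also gives the remainder bound when $\varepsilon$ is bounded below. From now on, $\varepsilon$ is small.

### A.3. Splitting the noise

Put
$$\delta=\varepsilon^{1/4},\qquad\beta=\varepsilon^{1/32}.$$

A quantity is *negligible* if it is $O(\varepsilon^j)$ for every $j$. We write $Y\prec a$ if $\mathbb P(|Y|>\varepsilon^{-\iota}a)$ is negligible for every $\iota>0$.

Consider a sum over $m$ cells of centered functions of their datapoints, each bounded by $b$ and with variance at most $\nu$. Grouping cells by row, Bernstein's inequality gives

$$\text{sum}\prec\sqrt{m\nu}+b.\tag{4}$$

This holds simultaneously for polynomially many such sums.

Take a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Put $\chi^\sigma=\prod_j\chi(h^\sigma_j/\delta)$. Define the *bulk* and the *layer* by

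$$g^\flat=\sum_\sigma\chi^\sigma g^\sigma,\qquad g^\sharp=g-g^\flat.$$

Let $\xi^\flat,\xi^\sharp$ be their centered versions, so that $\xi=\xi^\flat+\xi^\sharp$. The bulk is smooth. Where $\sigma$ is selected, $g^\flat=\chi^\sigma g^\sigma$ and $g^\sharp=(1-\chi^\sigma)g^\sigma$.

Once $2\delta\le\gamma$, Lemma 1(i) gives, on each chamber,

$$\chi^{\sigma_t}(\bar\theta_t+v_t,\Phi(w;v))=\chi^{\sigma_t}(\bar\theta_t,w).\tag{5}$$

By (1), (2) and (5), $\mathbb Eg^\sharp$ and all its derivatives are $O(\delta)$ near $\bar\theta_t$. Likewise, the correlators of $\lambda\xi^\flat+s\xi^\sharp$ have derivatives bounded uniformly in $\delta$ and in $\lambda,s\in[0,1]$. So (3) also holds for the values $\operatorname{value}_{\lambda,s}(p)$ built from this noise.

Let $\pi(u)=\delta\pi_0(u/\delta)$. Here $\pi_0$ is smooth with bounded derivatives, maps into the unit ball, and is the identity on the ball of radius $1/2$. For $c=(n,t)$, write

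$$\xi_c^\flat(u)=\xi^\flat(\bar\theta_t+\pi(u),z_n),\qquad b_c(u)=G(\bar\theta_t+\pi(u))-G(\bar\theta_t),$$

and define $\xi_c^\sharp$ likewise. Given amplitudes $\lambda_c,s_c\in[0,1]$, the *auxiliary run* solves

$$u_t=\mathcal K(u,z)_t:=-\varepsilon\sum_{c=(n,t'),\ t'<t}\big(b_c+\lambda_c\xi^\flat_c+s_c\xi^\sharp_c\big)(u_{t'}).\tag{6}$$

Its observable is $\varphi(u_T)=f(\bar\theta_T+\pi(u_T))$. All paths start at 0. We write $\|u\|=\max_t|u_t|$ and $\operatorname{TV}(u)=\sum_t|u_{t+1}-u_t|$, so that $\|u\|\le\operatorname{TV}(u)$.

Call $c$ *near* if $z_n\in Z_t(0,(2+C_1)\delta)$, and let $I_c$ indicate this event. By (1) and (4), at most $C_2\delta/\varepsilon$ cells are near, except with negligible probability. We have

$$|\xi^\sharp_c|\le C(\delta+I_c),\qquad|\nabla^i\xi^\flat_c(u)|\le C(1+\delta^{-i}I_c).\tag{7}$$

The second bound holds for $|u|<\delta/2$, and for all $u$ when $i\le1$.

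We will twice cut time into *$\ell$-blocks* of $\lceil\ell/\eta\rceil$ consecutive steps, with $\varepsilon\le\ell\le1$ and the last block possibly shorter. There are at most $C/\ell$ blocks. A proper subinterval of a block has fewer than $\ell/\varepsilon$ cells. If block $J$ has $m_J$ cells, Cauchy–Schwarz gives

$$\sum_J\sqrt{m_J}\le C(\varepsilon\ell)^{-1/2}.\tag{8}$$

**Lemma 2** (Fluctuations). *Let all $\lambda_c=1$ and all $s_c=s$. Put $Y_t=-\varepsilon\sum_{c=(n,t'),\,t'<t}\xi^\sharp_c(u_{t'})$, and define $Y^0$ likewise with $u$ replaced by 0. With constants uniform in $s$,*

$$\|u\|\prec\varepsilon^{1/2},\qquad\operatorname{TV}(Y-Y^0)\prec\varepsilon^{1/2},\qquad\|Y\|+\|Y^0\|\prec\varepsilon^{5/8}.$$

*Proof.* Suppose $|a|+\alpha<\delta/2$. On the ball of radius $\alpha$ about $a$, the oscillations of $\xi_c^\flat$ and $\xi_c^\sharp$ sum to at most

$$O_c(a,\alpha)=C\big(\alpha+\alpha\delta^{-1}I_c+1\{z_n\in Z_t(a,C_1\alpha)\}\big).$$

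This variable is bounded and has mean at most $C\alpha$. Its sum over $m$ cells is therefore $\prec m\alpha+1$.

Put $\alpha_t=\varepsilon^{1/2-\iota}e^{\Lambda\eta t}$, with $\iota$ small. Apply (4) to the noise at $u=0$ and to the centered variables $O_c(0,\alpha_t)-\mathbb EO_c(0,\alpha_t)$. Except with negligible probability, the following holds for every $t$: if $|u_{t'}|\le\alpha_{t'}$ for all $t'<t$, then

$$|u_t|\le\tfrac12\varepsilon^{1/2-\iota}+C\eta\sum_{t'<t}\alpha_{t'}.$$

For $\Lambda=2C$, the right side is at most $\alpha_t$. Induction proves the first claim. Summing $O_c(0,\alpha_t)$ over all cells proves the second. By (4) and (7), $\|Y^0\|\prec\sqrt{\varepsilon\delta}=\varepsilon^{5/8}$.

Now use $\ell$-blocks with $\ell=\varepsilon^{1/4}$. Within a block that starts at $t_0$, the same estimates give

$$|u_t-u_{t_0}|\prec\sqrt{\varepsilon\ell}+\ell\sqrt\varepsilon+\varepsilon\prec\varepsilon^{5/8}.$$

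Let $a\in\varepsilon\mathbb Z^d$ be nearest to $u_{t_0}$. Only polynomially many values of $a$ can occur. For each fixed one, $\xi_c^\sharp(a)-\xi_c^\sharp(0)$ is centered and bounded, with variance at most $C|a|$. We bound the remaining difference $\xi_c^\sharp(u_t)-\xi_c^\sharp(a)$ by $O_c$. So any initial segment of block $J$ contributes to $Y-Y^0$ an amount

$$\prec\varepsilon\big(\varepsilon^{1/4}\sqrt{m_J}+\varepsilon^{5/8}m_J+1\big).$$

By (8), the sum over blocks is $\prec\varepsilon^{5/8}$. ∎

### A.4. The Key Lemma

Let $S$ be a set of rows, and suppose $s_c=0$ outside $S$. Condition on all $y_n$ and on the data outside $S$. For $n\in S$, take $w_n\in\Omega^{\sigma_n}(0)$. Define

$$\Phi(w;u)=\Big(\Phi^{\sigma_n}\big(w_n;(\pi(u_t))_{t\in\mathcal T_n}\big)\Big)_{n\in S},\qquad\mathcal N(u)=\mathcal K^\sigma(u,\Phi(w;u)).$$

Here $\mathcal K^\sigma$ is (6) with the smooth branches $\sigma_n$ used on the rows of $S$. Write $D$ for the derivative in the path $u$, and $U_n$ for row $n$'s set in Lemma 1(ii). We consider two cases.

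- **(a)** $S$ consists of all used rows. $A$ is the event that at most $C_3\gamma/\varepsilon$ of them have their datapoint in $U_n$. By (1), we may choose $C_3$ independently of $\gamma$ so that $\mathbb P(A^c)$ is negligible.
- **(b)** $|S|$ is bounded. $A$ depends only on the data outside $S$. On $A$, at most $C_2\delta/\varepsilon$ outside cells with $\lambda_c\ne0$ are near.

**Key Lemma** (Straightening the Train Set). *Fix $\gamma$ small enough, then take $\varepsilon$ small enough. In either case, on $A$, the map $\mathcal N$ has a unique fixed point $u(w)$, and $\|(I-D\mathcal N)^{-1}\|\le C$. Almost surely, $u(w)$ is the auxiliary run on the data $\Psi(w)=\Phi(w;u(w))$. The map $\Psi$ is a bijection of $A$ up to null sets. For bounded $F$, and $w$ distributed as $z$,*

$$\mathbb E[1_AF(z)]=\mathbb E[1_AF(\Psi(w))\,W],\qquad W=\frac{\exp\sum_{n\in S}R_n(w_n;\pi(u))}{|\det(I-D\mathcal N)|}\bigg|_{u=u(w)}.\tag{9}$$

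*Proof.* By (5), the cutoffs on rows of $S$ do not depend on $u$. A cell in such a row depends on $u$ in two ways. Its direct dependence on $u_t$ has derivative $O(\varepsilon)$. Its dependence through $\Phi$ has derivative $O(\varepsilon)$ and vanishes unless $w_n\in U_n$. For small $\varepsilon$, neither constant depends on $\gamma$. Using (7) outside $S$, we obtain

$$|\mathcal N(u)_t-\mathcal N(u')_t|\le\sum_{t'<t}k_{t'}|u_{t'}-u'_{t'}|+\nu\|u-u'\|.$$

Here $\sum_tk_t\le\Lambda$, for a constant $\Lambda$ independent of $\gamma$. We have $\nu\le C\gamma$ in case (a) and $\nu\le C\varepsilon|S|$ in case (b).

In the norm $\max_t\exp(-2\sum_{t'<t}k_{t'})|u_t|$, the Lipschitz constant of $\mathcal N$ is at most $1/2+\nu e^{2\Lambda}\le3/4$. This gives the fixed point and the bound on the inverse.

Suppose $w$ lies in the interiors of its chambers. By Lemma 1(i), $z=\Psi(w)$ has patterns $\sigma$ along $u(w)$. Since (6) is causal, $u(w)$ is the auxiliary run on $z$. So $z$ determines $u$, $\sigma$ and $w$. By Lemma 1(ii), $z\in A$.

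Conversely, take $z\in A$, with its run $u$ and selected patterns $\sigma$. Then $w=\Phi^{-1}(z;u)$ lies in the corresponding chambers and in $A$. The path $u$ is a fixed point for $w$, so $z=\Psi(w)$. By the implicit function theorem, $\Psi$ is locally the restriction of a smooth map on each product of chambers. The images of chamber boundaries are therefore null. This proves bijectivity.

It remains to compute the Jacobian. Writing subscripts for partial derivatives, we have $D\mathcal N=\mathcal K_u+\mathcal K_z\Phi_u$ and

$$\partial_w\Psi=\big(I+\Phi_u(I-D\mathcal N)^{-1}\mathcal K_z\big)\Phi_w.$$

The identity $\det(I+PQ)=\det(I+QP)$ gives

$$\det\partial_w\Psi=\det\Phi_w\,\frac{\det(I-\mathcal K_u)}{\det(I-D\mathcal N)}.$$

By causality, $\det(I-\mathcal K_u)=1$. The change of variables formula gives (9). ∎

The proof is unchanged if, in the noise of each cell of $S$ and in $\Phi$, we replace $u_t$ by $u_t+o_c$ for offsets $o_c$. The right side of (9) shows that $\mathbb E[1_A\varphi(u_T)]$ is smooth in all amplitudes and offsets.

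We record five facts for bounding its derivatives.

**(F1)** We have $\operatorname{TV}(D\mathcal N\zeta)\le C\|\zeta\|$. So $\zeta'=(I-D\mathcal N)^{-1}\zeta$ satisfies $\|\zeta'\|+\operatorname{TV}(\zeta'-\zeta)\le C\|\zeta\|$.

**(F2)** Suppose that, in some norm and at a given fixed point, $(I-D\mathcal N)^{-1}$ and all partial derivatives of $\mathcal N$ are $O(1)$, or all are $\prec1$. Then the same holds for all parameter derivatives of $u(w)$. This follows by differentiating $u=\mathcal N(u)$ repeatedly.

**(F3)** Each derivative of $\log|\det(I-L)|$ is a sum of traces of products of $(I-L)^{-1}$ and derivatives of $L$. Each product contains at least one derivative. In any operator norm, $|\operatorname{tr}(PQ)|\le\operatorname{rank}(Q)\|P\|\|Q\|$.

**(F4)** Each derivative of $\varphi(u_T)W$ is $W$ times a polynomial in $\varphi(u_T)$, its derivatives and those of $\log W$. By (9), its integral is the expectation of that polynomial under the true data, restricted to $A$. Everywhere on $A$, these polynomials are $O(\varepsilon^{-C})$. Indeed, $(I-D\mathcal N)^{-1}$ is bounded, while $1/\delta$, $T$ and the number of cells are at most polynomial in $1/\varepsilon$. So we may discard events of negligible probability.

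**(F5)** Let $F$ be a smooth negligible function on a unit cube of bounded dimension, each of whose derivatives is $O(\varepsilon^{-C})$. Then its derivatives are negligible. To see this, iterate the Landau–Kolmogorov bound $\|\partial F\|_\infty\le C(\|F\|_\infty/h+h\|\partial^2F\|_\infty)$, with $h$ a high power of $\varepsilon$.

From now on, $F(\lambda,s)=\mathbb E[1_A\varphi(u_T)]$ in case (a), with all $\lambda_c=\lambda$ and all $s_c=s$.

### A.5. Expanding in the layer

**Lemma 3.** *For $m\ge1$ and $s\in[0,1]$, we have $|\partial_s^mF(1,s)|\le C\beta^{m-1}$.*

*Proof.* Put $\partial=\beta^{-1}\partial_s$. By (F4), it suffices to show that all $\partial$-derivatives of $\varphi(u_T)$ and $\log W$ are $\prec1$ under the true data. By Lemma 2, we may assume that $\pi$ is the identity near each $u_t$.

*Step 1: sums of scores.* Put $\hat r_c=\nabla_{v_t}R_n(w_n;u)$ and $\mathcal S(\zeta)=\sum_{c=(n,t)}\hat r_c\cdot\zeta_t$. The points $w_n$ and $z_n$ are within $C\|u\|$ of each other. They have the same patterns at $v=0$ unless $z_n\in Z_t(0,C_1\|u\|)$ for some $t\in\mathcal T_n$. By (1), (4) and Lemma 2,

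$$\sum_c|\hat r_c-r_c(z_n)|\prec\varepsilon^{-1/2}.\tag{10}$$

In each $\ell$-block, write $\zeta_t$ as its initial value plus increments. The initial value multiplies a sum of scores $r_c(z_n)$ that is $\prec\sqrt{m_J}$. Each increment multiplies a sum over a proper subinterval, which is $\prec\sqrt{\ell/\varepsilon}$. With (8) and (10), this gives, simultaneously for all paths $\zeta$,

$$|\mathcal S(\zeta)|\prec\varepsilon^{-1/2}\big(\ell^{-1/2}\|\zeta\|+\ell^{1/2}\operatorname{TV}(\zeta)\big).\tag{11}$$

For $\ell=\varepsilon^{1/8}$, Lemma 2 gives $\mathcal S(Y-Y^0)\prec\varepsilon^{1/16}$.

Next expand the $2q$-th moment of $Q=\sum_cr_c(z_n)\cdot Y_t^0$. Each term is $\varepsilon^{2q}$ times a product of $2q$ scores and $2q$ factors $\xi_c^\sharp(0)$. All these factors are centered, so each row in a nonzero term carries at least two of them. Suppose $k_1$ rows carry some $\xi^\sharp$ and $k_2$ rows carry only scores. Then $k_1+k_2\le2q$ and $k_2\le q$. Since $\mathbb E|\xi_c^\sharp(0)|\le C\delta$ and $\varepsilon\le\delta$, such terms total at most

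$$C\varepsilon^{2q-k_1-k_2}\delta^{k_1}\le C\delta^{2q-k_2}\le C\delta^q.$$

So $Q\prec\varepsilon^{1/8}$. By (10) and Lemma 2, also $\mathcal S(Y^0)\prec\varepsilon^{1/8}$. Hence $\mathcal S(Y)\prec\varepsilon^{1/16}$.

*Step 2: derivatives of the path.* At the given $w$ and $s$, use the norm

$$\|\zeta\|_\sharp=\varepsilon^{-1/2}\|\zeta\|+|\mathcal S(\zeta)|.$$

By (11) with $\ell=1$, we have $\|\zeta\|_\sharp\prec\varepsilon^{-1/2}\operatorname{TV}(\zeta)$. By (F1), $(I-D\mathcal N)^{-1}\prec1$ in this norm. The map $\mathcal N$ is affine in $s$, and $\partial\mathcal N=Y/\beta$ has norm $\prec1$ by Step 1 and Lemma 2.

Let $i\ge1$. By (5), one cell contributes $O(\varepsilon)$ to $D^i\mathcal N$ and $O(\varepsilon\beta^{-1}(\delta+I_c))$ to $\partial D^i\mathcal N$. Since $\delta\le\beta$, both bounds sum over cells to $O(1)$. So both operators send $(\zeta_1,\dots,\zeta_i)$ to a path of total variation at most $C\prod_j\|\zeta_j\|$. Their $\sharp$-norms are thus $\prec\varepsilon^{(i-1)/2}$. By (F2), $\|\partial^mu\|_\sharp\prec1$ for all $m\ge1$.

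*Step 3: derivatives of the integrand.* The derivatives of $\varphi(u_T)$ are now $\prec1$. The derivative $\partial^m\sum_nR_n$ equals $\mathcal S(\partial^mu)$ plus $O(1/\varepsilon)$ terms that each contain at least two derivatives of $u$. Each such term is $\prec\varepsilon$, so the total is $\prec1$.

Finally, $D\mathcal N$ is a sum of one operator for each cell. Every total $\partial$-derivative of that operator has rank at most $d$, and norm $\prec\varepsilon(1+\beta^{-1}I_c)$ with respect to $\|\cdot\|$. These norms sum to $\prec1$. By (F3), the derivatives of the log-determinant are $\prec1$. ∎

### A.6. Expanding in the bulk

**Lemma 4.** *For $j,m\ge0$ and $\lambda\in[0,1]$, we have $|\partial_\lambda^j\partial_s^mF(\lambda,0)|\le C\varepsilon^{-m}\beta^j$.*

*Proof.* Give each row its own amplitude $s_n$. Then $\partial_s^m$ is a sum of $O(\varepsilon^{-m})$ derivatives $\partial_{s_{n_1}}\cdots\partial_{s_{n_m}}$. Fix one of them, let $S=\{n_1,\dots,n_m\}$, and set $s_n=0$ outside $S$.

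Let $A'$ be the event that at most $C_2\delta/\varepsilon$ cells outside $S$ are near, and that all initial time sums over outside cells satisfy

$$\Big|\varepsilon\sum\xi_c^\flat(0)\Big|\le\beta^{15},\qquad\Big|\varepsilon\sum\nabla\xi_c^\flat(0)\Big|\le\beta^{11}.$$

Both summands are centered. By (4) and (7), the two left sides are $\prec\sqrt\varepsilon=\beta^{16}$ and $\prec\sqrt{\varepsilon/\delta}=\beta^{12}$. So $A'$ fails with negligible probability. By (F4) and (F5), we may replace $A$ by $A'$ and use case (b). It then suffices to bound all derivatives of $\varphi(u_T)$ and $\log W$ under $\beta^{-1}\partial_\lambda$ and the $\partial_{s_n}$.

Write $\mathcal N=\mathcal N_0+\lambda\mathcal N_1+\mathcal N_2$. These terms collect the drifts $b_c$, the noise outside $S$, and the noise in $S$. By contraction, $\|u\|\le C\|\mathcal N(0)\|\le C\beta^{15}$. Since $\delta=\beta^8$, the clipping is inactive.

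On $\|u\|<\delta/2$, (7) gives, for $i\ge1$,

$$\operatorname{TV}\big(D^i\mathcal N_1[\zeta_1,\dots,\zeta_i]\big)\le C\delta^{1-i}\prod_j\|\zeta_j\|.\tag{12}$$

At the fixed point, $\operatorname{TV}(\mathcal N_1)\le C$ and $\|\mathcal N_1\|\le C\beta^{15}$. Summation by parts at $u=0$, followed by (12) with $i=2$, gives

$$\|D\mathcal N_1\zeta\|\le C\beta^{11}\operatorname{TV}(\zeta)+C\beta^7\|\zeta\|.\tag{13}$$

Now use the norm

$$\|\zeta\|_\flat=\beta^{-9}\|\zeta\|+\beta\operatorname{TV}(\zeta)\le2\beta^{-9}\operatorname{TV}(\zeta).$$

At the fixed point, the following bounds hold in this norm.

- $\mathcal N_1$ and $D\mathcal N_1$ are $O(\beta)$, by the estimates above.
- For $i\ge2$, $D^i\mathcal N_1$ is $O(\beta^{-9+8(1-i)+9i})=O(\beta^{i-1})$, by (12).
- Each derivative of $\mathcal N_0$ is $O(1)$, since its output has total variation at most $C\prod_j\|\zeta_j\|$.
- $\mathcal N_2$ and its derivatives in $(u,\lambda,s_n)$ are $O(\varepsilon\beta^{-9})=O(\beta)$, by (5).
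- $(I-D\mathcal N)^{-1}$ is $O(1)$, by (F1).

By (F2), all the rescaled derivatives of $u$ are bounded. So are those of $\varphi(u_T)$ and of the boundedly many $R_n$.

For the determinant, put $P=D\mathcal N_0+\lambda D\mathcal N_1$. It is strictly lower triangular, so $\det(I-P)=1$. The contraction argument and (F1) apply equally to $P$, so $(I-P)^{-1}$ is bounded in the $\flat$-norm. With $L=(I-P)^{-1}D\mathcal N_2$, we have

$$\det(I-D\mathcal N)=\det(I-L),\qquad(I-L)^{-1}=(I-D\mathcal N)^{-1}(I-P).$$

The operator $D\mathcal N_2$ and its derivatives have rank at most $dE|S|$. So each rescaled derivative of $L$ has bounded rank and bounded norm. Now apply (F3). ∎

### A.7. The Taylor coefficients are the diagrams

Let $c_{jm}=\partial_\lambda^j\partial_s^mF(0,0)/(j!\,m!)$.

**Lemma 5.** *For each $i$, uniformly in $\lambda,s\in[0,1]$ and up to a negligible error,*

$$\sum_{j+m=i}c_{jm}\lambda^js^m=\sum_{|p|=i}\operatorname{value}_{\lambda,s}(p).$$

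*Proof.* Give cell $c$ the amplitudes $(\mu_c\lambda,\mu_cs)$. The left side is the sum of the Taylor coefficients of $\prod_c\mu_c^{p_c}$ over $|p|=i$. There are polynomially many such $p$. Fix one, let $S$ be its occupied rows, and set $\mu_c=0$ outside $S$. Case (b) then applies with the sure event. By (F4) and (F5), we may drop $1_A$.

Give the cells of $S$ independent offsets $o_c$, with a smooth density $\varrho$ supported near 0. Conditionally on the data, the run is a Markov chain. With $\xi_c=\lambda\xi_c^\flat+s\xi_c^\sharp$, its step at time $t$ sends a test function $\psi$ to

$$u\mapsto\int\psi\Big(u-\varepsilon\sum_cb_c(u)-\varepsilon\sum_c\mu_c\xi_c(u'_c)\Big)\prod_c\varrho(u'_c-u)\,du'_c,$$

where $c$ ranges over the cells at time $t$. For smooth $\psi$, this is smooth in $(u,\mu)$, with bounds uniform in the data.

Near $u=0$, its coefficient of $\prod_c\mu_c^{p_c}$ is $L_t\psi$ times $\prod_c(-\varepsilon)^{p_c}/p_c!$, where $\Xi_c$ is the $\varrho$-average of $\xi_c^{\otimes p_c}$. Compose the steps and average over the independent rows. The resulting Taylor coefficient is $\operatorname{value}_{\lambda,s}(p)$, with each correlator replaced by its $\varrho$-average.

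Now fix $\varepsilon$ and shrink the support of $\varrho$. The correlators are smooth, so this expression tends to $\operatorname{value}_{\lambda,s}(p)$. By the Key Lemma, $\mathbb E\varphi(u_T)$ is jointly smooth in $(\mu,o)$. So the same expression tends to the Taylor coefficient at $o=0$. ∎

### A.8. Completing the proof

Put $m_0=32(k+1)+1$ and $j_0=32(k+1+m_0)$. Apply Taylor's theorem first in $s$, using Lemma 3, and then in $\lambda$, using Lemma 4. This gives

$$F(1,1)=\sum_{m<m_0}\sum_{j<j_0}c_{jm}+O(\varepsilon^{k+1}).$$

An admissible $p$ has at least $|p|/2$ ties. So for $i>2k$, (3) and Lemma 5 show that $\sum_{j+m=i}c_{jm}\lambda^js^m$ is $O(\varepsilon^{k+1})$ on the unit square. Norms on polynomials of fixed degree are equivalent, so each of its coefficients is $O(\varepsilon^{k+1})$.

All pairs with $j+m\le2k$ occur in the double sum. Hence

$$F(1,1)=\sum_{|p|\le2k}\operatorname{value}(p)+O(\varepsilon^{k+1})=\sum_{\operatorname{ties}(p)\le k}\operatorname{value}(p)+O(\varepsilon^{k+1}),$$

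where the last step uses (3).

At $\lambda=s=1$, Lemma 2 gives $\|u\|<\delta/2$ except with negligible probability. On that event, $u_t=\theta_t-\bar\theta_t$. Since $f$ is bounded and $\mathbb P(A^c)$ is negligible, so is $F(1,1)-\mathbb Ef(\theta_T)$. This proves the error bound.

For sharpness, take no gates, $g=y=\pm1$ with equal probabilities, and $\theta_0=0$. Run one epoch with $B=1$ and $T=1/\varepsilon$. Let $f(\theta)=\theta^{2k+2}$ on $[-1,1]$. The retained diagrams involve only derivatives of $f$ at 0 of order at most $2k$, so they vanish. Yet $\mathbb Ef(\theta_T)\ge(\mathbb E\theta_T^2)^{k+1}=\varepsilon^{k+1}$. ∎

## B. Proofs of the Other Claims

### B.1. Proof of Proposition 1

(i) Put $\kappa=\kappa_0/(2\sqrt q)$. If $q$ gates were within $\kappa$ of zero at a unit vector $x$, their weight vectors would have least singular value at most $\sqrt q\,\kappa<\kappa_0$. So fewer than $q$ gates are that small. Up to sign, their gradients on the sphere are $a_j-(a_j\cdot x)x$, each within $\kappa$ of $a_j$. These gradients have least singular value at least $\kappa_0/2\ge\kappa$.

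(ii) We show by induction on time that, for almost all offsets, 0 is a regular value of every subfamily of gates that uses one pattern per time.

Fix good offsets before time $t$. They determine $\bar\theta_t$. Fix a label and a subfamily of earlier gates, whose zero set is a submanifold $\Sigma$ of $X$. For a pattern at time $t$, the Jacobian of the gates in $o_t$ is triangular with diagonal entries $\pm1$. So any subfamily of these gates is a submersion as a function of $(x,o_t)$, with $x\in\Sigma$. By the parametric form of Sard's theorem, 0 is a regular value on $\Sigma$ for almost every $o_t$. There are finitely many choices, so Fubini's theorem completes the induction.

Suppose Definition 1 failed for a sequence $\kappa\to0$. By compactness, some subfamily of gates would vanish at a point where its gradients are dependent. This contradicts regularity. ∎

### B.2. Proofs of the corollaries

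An admissible occupancy with one tie places two units in one row. If they share the cell $(n,t)$, Definition 3 gives the first sum of Corollary 1. If they lie at times $s<t$, the earlier one differentiates

$$\theta\mapsto\Xi_{n,t}(\theta)\cdot\nabla f_{t+1}(\theta-\eta G(\theta))$$

at $\bar\theta_t$, in the direction $K_{t,s+1}\Xi_{n,s}(\bar\theta_s)$. The product rule gives the two terms of the second sum.

For Corollary 2, add a weight coordinate $q$ that stays at 0 during training. Append $|\mathcal R|/B$ steps that visit each row of $\mathcal R$ once, using the field $(0,l_z(\theta))$. These steps leave $\theta$ fixed. At the end, $f=l(\theta)+q/(\varepsilon|\mathcal R|)$ equals the gap, where $l$ is the test loss. Theorem 1 applies to this longer run.

Now apply Corollary 1. For $t\le T$ we have $f_t=q/(\varepsilon|\mathcal R|)$, so occupancies within training contribute nothing. Noise in the appended steps points along $q$, and $\nabla\nabla_qf_t=0$ at all times. Only the $\nabla'\Gamma$ term survives, with $s$ in training and $t$ appended. It equals

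$$\frac{\varepsilon}{|\mathcal R|}(K_{T,s+1})^\alpha_\mu\,\nabla'_\alpha\mathbb E\big[\xi^\mu(\bar\theta_s,z)\,l_z(\theta')\big]\Big|_{\theta'=\bar\theta_T}.$$

For Lipschitz losses, dominated convergence lets us differentiate under the expectation. This gives the stated trace. ∎

### B.3. Computations for the circular median

For $\theta,\theta'\in[-1,1]$, we have $G(\theta)=H\theta$ and $l(\theta)=l(0)+H\theta^2/2$. The gradients at $\theta$ and $\theta'$ differ with probability $H_+|\theta-\theta'|/2$. Therefore

$$\Gamma(\theta,\theta')=1-H_+|\theta-\theta'|-H^2\theta\theta'.$$

*Example 1.* Here $\bar\theta_t=(1-\eta H)^t\theta_0$. The weights $\bar\theta_n$ and $\bar\theta_{n+N}$ lie in $(0,1)$ and differ by at least a positive constant. So at most one of the two gates is small at any $x$, and that gate has slope near $\pm1$. This is transversality.

The iterates are bounded, so we may apply Corollary 1 with $f(\theta)=\theta$. Each $f_t$ is linear near $\bar\theta_t$, which leaves

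$$\mathbb E\theta_T-\bar\theta_T=\eta^2\sum_{n<N}(1-\eta H)^{2N-n-2}\big(H_+-H^2\bar\theta_n\big)+O(\eta^2).$$

Replacing the sum by an integral gives the stated formula. Its bracket is positive because $H_+>H>H^2\theta_0$.

*Proposition 2.* Let $a$ be the first batch gradient and $a+\Delta$ the second. Then $a$ is a mean of $N$ fair signs, $\theta_1=-\eta a$, and $\theta_2=-\eta(2a+\Delta)\in[-1,1]$.

Condition on the first signs. The $N(1+|a|)/2$ signs in the majority flip independently with probability $2\rho_0\eta|a|$. The others flip independently with probability $2\rho_\pi\eta|a|$. Hence

$$\mathbb E[\Delta\mid a]=-\eta a(H+H_+|a|),\qquad\operatorname{Var}(\Delta\mid a)=\frac{2\eta H_+|a|}{N}+O\Big(\frac{a^2}N\Big).$$

It follows that

$$\mathbb E(2a+\Delta)^2=\frac{(2-\eta H)^2}{N}-2\eta H_+(2-\eta H)\,\mathbb E|a|^3+\frac{2\eta H_+}{N}\,\mathbb E|a|+O(N^{-2}).$$

The central limit theorem and uniform integrability give $\mathbb E|a|\sim\sqrt{2/\pi}\,N^{-1/2}$ and $\mathbb E|a|^3\sim2\sqrt{2/\pi}\,N^{-3/2}$. Multiplying by $H\eta^2/2$ gives the result. ∎
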